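# Information recovery from arbitrary unknown Pauli noise at size-independent cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $n$-qubit Pauli channel is known, the ideal expectation value of any observable of norm at most one can be recovered to accuracy $\epsilon$ from $O(\gamma^2/\epsilon^2)$ measurements, where $\gamma$ is the $\ell_1$ norm of the inverse channel. We show that the cost stays independent of $n$ when the channel is unknown. Our algorithm is given an upper bound on $\gamma$, samples errors using noiseless Bell pairs, and inserts noiseless Pauli gates before measuring the observable as a black box. It assumes no locality, sparsity or weakness of the noise, and makes $(1/\epsilon)^{c(\gamma)}$ calls with $c(\gamma)=2^{O(\gamma\log\log\gamma)}$. For large $\gamma$ and small $\epsilon$, every algorithm with this access needs $(1/\epsilon)^{2^{\Omega(\sqrt\gamma)}}$ calls in the worst case, so the doubly exponential dependence on $\gamma$ is necessary. For Pauli–Lindblad noise with arbitrary generators, the same algorithm is polynomial in $\gamma$ and $1/\epsilon$. If the observable is fully specified and classical computation is unrestricted, $\Theta(\gamma^2n/\epsilon^2)$ channel uses are optimal for constructing a corrected observable valid for all states. The main tool is a dimension-free theorem: up to a small remainder, the inverse of a Pauli error distribution is dominated by its own convolution powers.

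## I. Introduction

A noisy device prepares $\mathcal P(\sigma)$ in place of a state $\sigma$, while the quantity of interest remains $\operatorname{tr}(O\sigma)$. Given a description of $\mathcal P$, this number can be recovered by probabilistic error cancellation (PEC) [1,2] or by an optimised retriever [3]. Such a description is hard to obtain, since an $n$-qubit Pauli channel has $4^n-1$ parameters.

Chen, Yu, Zhu and Wang [4] asked how to recover the information efficiently without prior knowledge of the Pauli channel. They answered this for bounded-degree $k$-local observables, where only $O(n^k)$ eigenvalues of the channel matter. A general observable can involve all of the eigenvalues. Existing guarantees for such observables restrict the noise instead, to a sparse model [5] or to an error probability below $1/2$ in each separately accessible source [6–8].

In this work both the observable and the Pauli channel are arbitrary. The only parameter is the PEC overhead $\gamma$, which already governs the cost when the noise is known. We allow noiseless Pauli gates and noiseless Bell sampling of the errors, and we assume that an upper bound on $\gamma$ is given. We prove four results.

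1. Recovery is possible with a number of calls depending only on $\gamma$ and $\epsilon$, in classical time linear in $n$ (Theorem 3). Hence, with the observable treated as a black box, a family of Pauli channels allows size-independent recovery without a noise model exactly when it allows it with one (Corollary 6).
2. In this black-box model the worst-case cost is doubly exponential in a power of $\gamma$, in both the upper and the lower bound (Theorems 3 and 5).
3. For Pauli–Lindblad noise the cost is polynomial in $\gamma$ and $1/\epsilon$, whatever the number, weight and total rate of the generators (Corollary 4).
4. For a fully specified observable, a state-independent correction can be found from $O(\gamma^2n/\epsilon^2)$ channel uses, allowing exponential classical time. This is optimal (Theorem 7).

The algorithm does not learn the channel. It uses sampled errors as candidate corrections and finds their weights by training on the target experiment, with the noise applied once and twice. The difficulty is to show that sampled errors contain enough candidates. This is Theorem 2.

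Section II fixes the model and Sec. III gives the algorithm. Section IV analyses its cost, Sec. V treats fully specified observables, and Sec. VI applies the results to circuits. Prior work is compared in Sec. VII and open questions are listed in Sec. VIII. The longer proofs are in the appendices.

## II. Preliminaries

### A. Pauli channels and their inverses

Label the Pauli operators $P_x$, up to phase, by $x\in G=\mathbb F_2^{2n}$. For $f:G\to\mathbb R$ put
$$f[X]=\sum_x f(x)P_xXP_x,\qquad \|f\|=\sum_x|f(x)|.$$
Products and powers of functions on $G$ always denote convolution, $(ff')(x)=\sum_yf(y)f'(x+y)$. The unit is the point mass $\delta$ at $0$. Absolute values and inequalities between functions are pointwise. We have $f[f'[X]]=(ff')[X]$ and $\|ff'\|\le\|f\|\|f'\|$.

A Pauli channel is a map $\mathcal P=p[\,\cdot\,]$ with $p$ a probability distribution. If it is invertible, let $q$ be the function with $pq=\delta$ and define
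$$\gamma(\mathcal P)=\|q\|\ge1.$$
Otherwise put $\gamma(\mathcal P)=\infty$.

Fix a state $\sigma$ and an observable $O$ with $\|O\|_\infty\le1$. They may include spectator qubits on which the noise and the inserted gates do not act. Define
$$h(x)=\operatorname{tr}(OP_x\sigma P_x),\qquad g=ph .$$
Both functions take values in $[-1,1]$, and the target is
$$\operatorname{tr}(O\sigma)=h(0)=\sum_xq(x)g(x).\tag{1}$$

### B. Access model

A *black-box algorithm* may make two kinds of calls, adaptively.

- **Sample** returns $e\sim p$. It is implemented by sending halves of $n$ Bell pairs through $\mathcal P$ and measuring in the Bell basis [9].
- **Run**$(x)$ applies $P_x$ to a fresh copy of $\mathcal P(\sigma)$ and measures $O$. It returns a number in $[-1,1]$ with mean $g(x)$.

The algorithm receives no description of $p$, $\sigma$ or $O$. It *succeeds* if its output is within $\epsilon$ of $h(0)$ with probability at least $2/3$. Taking medians raises this probability in the usual way. When $q$ is known, Eq. (1) gives the PEC estimator, which needs $O(\|q\|^2/\epsilon^2)$ runs.

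Every function $h:G\to[-1,1]$ occurs in this model, with outcomes $\pm1$. Take $\sigma$ to be $n$ Bell pairs and one further qubit in $|0\rangle$, and take
$$O=\sum_x|\Phi_x\rangle\langle\Phi_x|\otimes\Big(h(x)Z+\sqrt{1-h(x)^2}\,X\Big),\tag{2}$$
where $\{\Phi_x\}$ is the Bell basis.

## III. Algorithm for information recovery

Suppose first that $O$ is a Pauli operator with eigenvalue $\lambda$ under $\mathcal P$. Its means after one and two applications of the noise are $E_1=\lambda h(0)$ and $E_2=\lambda^2h(0)$. Thus $h(0)=E_1^2/E_2$ whenever $E_2\neq 0$. For a general observable, we replace $E_1$ by a vector and $E_2$ by a matrix, both indexed by inserted Pauli operators.

The insertions are drawn from
$$\nu_L=\Big(\frac{\delta+p}{2}\Big)^L .$$
To sample $\nu_L$, draw $L$ errors and add up a uniformly random subset of them.

> **Algorithm 1. Information recovery without a noise model**
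>
> **Input:** a bound $\gamma\ge\gamma(\mathcal P)$ and positive integers $L,K$.
>
> 1. Draw $x_1,\dots,x_K,y_1,\dots,y_K$ independently from $\nu_L$.
> 2. Let $u_i$ be the average of $K$ calls to Run$(x_i)$, and $u'_j$ the average of $K$ calls to Run$(y_j)$.
> 3. For each pair $(i,j)$, draw a fresh error $e_{ij}$ and set $A_{ij}=\text{Run}(x_i+y_j+e_{ij})$.
> 4. Find $s\in\mathbb R^K$ minimising $\|As-u\|_\infty$ subject to $\|s\|_1\le2\gamma$.
> 5. Output $\langle s,u'\rangle$.

The algorithm makes $4K^2+2KL$ calls, and step 4 is a linear program. That step fits weights which turn twice-noisy data into once-noisy data. Step 5 applies the same weights to once-noisy data. The weights need not resemble $q$, but the output is accurate whenever $\nu_L$ covers most of $q$.

**Lemma 1.** *Suppose that some $w:G\to\mathbb R$ and $\Gamma\ge1$ satisfy*
$$|w|\le\Gamma\nu_L,\qquad\|w\|\le\gamma,\qquad\|w-q\|\le\xi .$$
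*Suppose also that $\tau=\Gamma\sqrt{2\ln(24K+18)/K}$ is at most $1$. Then, with probability at least $2/3$, the output of Algorithm 1 is within $\gamma(11\tau+5\xi)$ of $h(0)$.*

The proof is in Appendix A.

## IV. Analysis of sample complexity

If $p(0)>1/2$, a Neumann series expresses $q$ through powers of $p$. In general this series diverges. The eigenvalues of $\mathcal P$ give no direct substitute, since passing from eigenvalue estimates to $\ell_1$ estimates can lose a factor exponential in $n$. The next theorem supplies the covering property with no dependence on the dimension.

**Theorem 2.** *For each $\gamma\ge1$ there is $L_0=(\log_24\gamma)^{O(\gamma)}$ with the following property. Let $p$ be a probability distribution on $\mathbb F_2^m$, for any $m$, whose convolution inverse satisfies $\|q\|\le\gamma$. Then for $0<\xi\le1/2$ and every integer $L\ge L_0\log_2(1/\xi)$,*
$$\sum_x\big(|q(x)|-4^L\nu_L(x)\big)_+\le\xi .$$

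The proof, in Appendix B, orders the group by a height function along which both $p$ and $q$ rarely move downwards. Newton's iteration for the inverse then shrinks the lowest uncovered part of $q$. Mass concentrated in a narrow band of heights can obstruct this, and it is removed using the symmetry $x=-x$.

**Theorem 3.** *Let $\gamma\ge1$ and $0<\epsilon\le1/2$. There are $L$ and $K$, depending only on $\gamma$ and $\epsilon$, such that Algorithm 1 succeeds for every $n$, every Pauli channel with $\gamma(\mathcal P)\le\gamma$, every state and every observable of norm at most one. It makes at most*
$$(1/\epsilon)^{c(\gamma)}\ \text{calls},\qquad c(\gamma)=(\log_24\gamma)^{O(\gamma)},$$
*and takes classical time $n\,(1/\epsilon)^{O(c(\gamma))}$.*

*Proof.* Take $\xi=\epsilon/(10\gamma)$, $L=\lceil L_0\log_2(1/\xi)\rceil$ and $\Gamma=4^L$. By Theorem 2, the function $w=\operatorname{sgn}(q)\min\{|q|,\Gamma\nu_L\}$ satisfies the hypotheses of Lemma 1. A choice
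$$K=O\big(\gamma^2\Gamma^2\epsilon^{-2}\log(\gamma\Gamma/\epsilon)\big)\tag{3}$$
gives $\tau\le\epsilon/(22\gamma)$, and hence error at most $\epsilon$. Since $\Gamma\le4(10\gamma/\epsilon)^{2L_0}$, the bound on calls follows.

Randomly rounding each outcome to $\pm1$ preserves its mean, so the linear program has bit size polynomial in $K$. The remaining work consists of additions of $2n$-bit strings. ∎

For Markovian noise the covering is immediate and the cost is much lower. A *Pauli–Lindblad channel* of total rate $\Lambda$ has $p=\exp(\Lambda(\mu-\delta))$, where $\mu$ is any probability distribution on $G\setminus\{0\}$. It may have exponentially many generators of any weight. Below, $\tilde O$ hides factors logarithmic in $e^{\Lambda}/\epsilon$.

**Corollary 4.** *For Pauli–Lindblad channels of total rate at most a given $\Lambda$, Algorithm 1 with $L=1$ succeeds using $\tilde O(e^{16\Lambda}/\epsilon^4)$ calls. A channel of total rate exactly $\Lambda$ has $e^\Lambda\le\gamma(\mathcal P)\le e^{2\Lambda}$, so the cost is polynomial in $\gamma$ and $1/\epsilon$.*

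*Proof.* At rate $\Lambda$ we have $q=e^\Lambda\exp(-\Lambda\mu)$, so $|q|\le e^{2\Lambda}p\le2e^{2\Lambda}\nu_1$. The same bounds hold at any smaller rate. Apply Lemma 1 and Eq. (3) with $w=q$, $\xi=0$, $\gamma=e^{2\Lambda}$ and $\Gamma=2e^{2\Lambda}$.

The Fourier coefficients of $\mu$ have average $\mu(0)=0$. Hence some eigenvalue of $\mathcal P$ lies in $(0,e^{-\Lambda}]$, which gives $\|q\|\ge e^\Lambda$. ∎

No such improvement is possible for general Pauli noise.

**Theorem 5.** *There are constants $c,\epsilon_0>0$ such that the following holds for all sufficiently large $\gamma$ and all $0<\epsilon\le\epsilon_0$. For some $n\le2^{O(\sqrt\gamma)}\log^2(1/\epsilon)$, any black-box algorithm that succeeds on all $n$-qubit instances with $\gamma(\mathcal P)\le\gamma$ makes at least*
$$(1/\epsilon)^{2^{c\sqrt\gamma}}$$
*calls in the worst case. For this $n$, the number of calls is also $2^{\Omega(n^{1/6})}$.*

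The proof is in Appendix C. It constructs a channel whose errors carry a hidden integer charge, never below $-1$. The inverse channel nevertheless has substantial weight at charges as low as $-2^{\Omega(\sqrt\gamma)}$. An algorithm can reach that region only by combining exponentially many errors with unusually favourable charges.

Knowledge of the noise can therefore change the cost enormously. It does not change which families of channels have bounded cost.

**Corollary 6.** *Fix $0<\epsilon\le1/4$ and a family of Pauli channels on arbitrary numbers of qubits. The following are equivalent.*

*(a) $\gamma(\mathcal P)$ is bounded on the family.*

*(b) A black-box algorithm that is told $p$ succeeds, for all $\sigma$ and $O$, with a bounded number of calls.*

*(c) A black-box algorithm that is not told $p$ does so.*

*Proof.* Theorem 3 gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is clear. For (b)$\Rightarrow$(a) we use a standard two-point argument (compare [10]).

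If $p$ is not invertible, some character $h$ has $ph=0$, and $h$ cannot be distinguished from $-h$. Otherwise put $g_\pm=\pm2\epsilon\operatorname{sgn}(q)/\|q\|$ and $h_\pm=qg_\pm$. Then $|h_\pm|\le2\epsilon$ and $h_\pm(0)=\pm2\epsilon$. In the realisation (2), each run is a coin of bias at most $2\epsilon/\|q\|$. Finding the sign thus takes $\Omega(\|q\|^2/\epsilon^2)$ runs. ∎

## V. Extension to reusable observables

Algorithm 1 is trained on the state whose information it recovers. Reference [4] instead constructs a corrected observable $\overleftarrow O$ with $\mathcal P(\overleftarrow O)\approx O$, which serves every state. We determine the sample complexity of that task for arbitrary observables.

**Theorem 7.** *Let $O$ be a fully specified $n$-qubit observable with $\|O\|_\infty\le1$, and let $\gamma(\mathcal P)\le\gamma$ for a given $\gamma$. From $O(\gamma^2n/\epsilon^2)$ sampled errors one can compute $w$ with $\|w\|\le\gamma$ such that, with probability at least $2/3$, $\overleftarrow O=w[O]$ satisfies*
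$$\|\mathcal P(\overleftarrow O)-O\|_\infty\le\epsilon .\tag{4}$$
*Conversely, let $\gamma\ge6$, $\epsilon\le1/8$ and $n$ be sufficiently large. There is an $O$ for which any protocol that outputs a description of an observable satisfying (4), with probability $2/3$ for every such channel, needs $\Omega(\gamma^2n/\epsilon^2)$ channel uses. This holds even with adaptivity and quantum memory.*

The proof is in Appendix D. Once $w$ is found, any state can be treated to accuracy $2\epsilon$ with $O(\gamma^2/\epsilon^2)$ noisy copies, as in PEC with known noise. Finding $w$ requires a convex program of exponential size. Theorem 7 shows that the lower bound of Theorem 5 depends on the observable being a black box.

## VI. Application in circuit error mitigation

Consider any circuit, not necessarily Clifford, with Pauli faults at $n$ specified qubit locations in space and time. Let $h(x)$ be its mean output under the fault pattern $x\in\mathbb F_2^{2n}$, and let $p$ be the joint distribution of the faults. Assume that outputs lie in $[-1,1]$, that inserted Pauli gates are noiseless and leave $p$ unchanged, and that a sampler for $p$ is available.

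Running the circuit with insertions $x$ then has mean $(ph)(x)$. Theorem 3 and Corollary 4 therefore apply unchanged, with arbitrary correlations in space and time. Reference [6] constructs samplers for logical circuits. Here their availability is an assumption.

Small sampler errors are tolerated. Suppose the sampler follows $p'$, with $\|p'-p\|\le\eta\le1/(2\gamma)$. Its inverse then has $\|q'\|\le2\gamma$. The proof of Lemma 1 uses only $|g|\le1$, so the algorithm run with the bound $2\gamma$ estimates $\sum_xq'(x)g(x)$. This differs from $h(0)$ by at most $\|q'p-\delta\|\le2\gamma\eta$.

## VII. Comparison with prior work

*Recovery of local observables.* The algorithm of Ref. [4] needs only product inputs and single-qubit measurements. It remains preferable for local observables, especially under extensive noise, where $\gamma(\mathcal P)$ grows exponentially with $n$. We remove locality at the price of Bell sampling and a bound on $\gamma$.

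*Mitigation from an error sampler.* The closest work is the spacetime noise inversion of Xie, Yoshioka, Tsubouchi and Li [6], whose access model we adopt. It attains essentially the PEC overhead when the total error probability is below $1/2$, and can be applied separately to factors satisfying that condition. The truncated Neumann method [7] needs a similar weak-noise condition. Brillant et al. [8] use Neumann sampling on the individual sources of a learned correlated model. These methods are cheaper than ours where they apply. Theorem 3 and Corollary 4 require neither the threshold $1/2$ nor a factorisation.

*Learned mitigation and unknown channels.* Learning-based mitigation [11,12] also fits weights for modified circuits, but takes its training labels from classically simulable circuits. Our labels are noisy measurements of the target experiment. Virtual combs can invert depolarising channels drawn from a known finite set [13]. For general unital channels, implementing the Petz map of an unknown channel costs polynomially many queries in the Hilbert space dimension [14].

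*Mathematical sources.* The pairing of two residuals in Lemma 1 is familiar from doubly robust estimation in inverse problems [15], and step 4 resembles the Dantzig selector [16]. Theorem 2 is related to Taylor's structure theory of measure algebras [17] and to norm-controlled inversion [18,19]. The latter seeks to bound the norm of an inverse from spectral data. We assume such a bound and determine where the mass of the inverse lies. The estimate for $1-\sqrt{1-y}$ in Appendix C is an instance of the Ritt property studied by Dungey [20], and we include a direct proof.

## VIII. Concluding remarks

With an error sampler and noiseless Pauli insertions, bounded PEC overhead suffices to recover arbitrary observables from unknown Pauli noise at a cost independent of system size. The worst-case black-box cost is doubly exponential in a power of the overhead, and it becomes polynomial for Pauli–Lindblad noise.

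We have not determined that power. The optimal exponent of $1/\epsilon$ lies between $2^{\Omega(\sqrt\gamma)}$ and $2^{O(\gamma\log\log\gamma)}$. We also make no claim that the exponents in Corollary 4 are optimal. Two further questions are what remains possible without entangled error sampling, and which non-Pauli channels admit a comparable theorem.

## Appendix A: Proof of Lemma 1

Define vectors, used only in the analysis, by
$$a_i=\frac{w(x_i)}{K\nu_L(x_i)},\qquad a'_j=\frac{w(y_j)}{K\nu_L(y_j)} .$$
Given $x_i$, the entry $(Aa')_i$ is an average of $K$ independent variables in $[-\Gamma,\Gamma]$ with mean $(wpg)(x_i)$. Since $qpg=g$, this mean is within $\xi$ of $g(x_i)$. The same holds for $(A^{\mathsf T}a)_j$ and $g(y_j)$.

The quantities $u_i$, $u'_j$, $\|a\|_1$, $\|a'\|_1$ and $\sum_ia_ig(x_i)$ are also averages of $K$ independent variables in $[-\Gamma,\Gamma]$, conditionally on $x_i$ or $y_j$ in the first two cases. Their means are $g(x_i)$, $g(y_j)$, $\|w\|$, $\|w\|$ and $\sum_xw(x)g(x)$.

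By Hoeffding's inequality, each of these $4K+3$ averages deviates from its mean by more than $\tau$ with probability at most $2e^{-K\tau^2/(2\Gamma^2)}=1/(3(4K+3))$. With probability at least $2/3$, none does. In that case
$$\|a\|_1,\|a'\|_1\le2\gamma,\qquad\|Aa'-u\|_\infty,\ \|A^{\mathsf T}a-u'\|_\infty\le2\tau+\xi,$$
and, by Eq. (1),
$$|\langle a,u\rangle-h(0)|\le2\gamma\tau+\tau+\xi .$$

The vector $a'$ is feasible in step 4, so $\|As-u\|_\infty\le2\tau+\xi$. The identity
$$\langle s,u'\rangle-\langle a,u\rangle=\langle s,u'-A^{\mathsf T}a\rangle+\langle a,As-u\rangle$$
bounds its left side in absolute value by $4\gamma(2\tau+\xi)$. Adding the two errors proves the lemma. ∎

## Appendix B: Proof of Theorem 2

Put $\beta=2(\delta+p)$, so that $\beta^L=4^L\nu_L$ and
$$\beta^{L+1}=2\beta^L+2p\beta^L.\tag{B1}$$
Split $q=w_L+v_L$, where $w_L=\operatorname{sgn}(q)\min\{|q|,\beta^L\}$. Then $|v_L|=(|q|-\beta^L)_+$ is pointwise nonincreasing in $L$. We must bound $D(L)=\|v_L\|$.

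Two algebraic facts will be used. First, $pv_L=\delta-pw_L$, so
$$|pv_L|\le\beta^{L+1}.\tag{B2}$$
Second, $q=2w_L-pw_L^2+pv_L^2$, and $|2w_L-pw_L^2|\le\beta^{2L+1}$ by (B1). Hence
$$|v_{2L+1}|\le|pv_L^2|,\qquad D(2L+1)\le D(L)^2.\tag{B3}$$

It suffices to find $L_*=(\log_24\gamma)^{O(\gamma)}$ with $D(L_*)\le1/2$. Indeed, (B3) then gives $D(2^i(L_*+1)-1)\le2^{-2^i}$ for all $i\ge0$, and the theorem holds with $L_0=2(L_*+1)$.

### 1. A height function

Define probability distributions
$$\kappa=\frac12\Big(p+\frac{|q|}{\|q\|}\Big),\qquad\rho=\sum_{j\ge0}2^{-j-1}\kappa^j .$$
We work in the subgroup generated by the support of $\kappa$. It carries all the functions above, and $\rho>0$ on it. From $2\rho=\delta+\kappa\rho$ we obtain
$$p\rho\le4\rho,\qquad|q|\rho\le4\gamma\rho,\qquad|q|\le8\gamma\rho.\tag{B4}$$

Let $H(x)=-\log_2\rho(x)$, and write
$$\|f\|_t=\sum_{H(x)\le t}|f(x)|,\qquad D(L,t)=\|v_L\|_t .$$
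Fix
$$\eta=\frac1{28\gamma},\qquad c=\big\lceil\log_2(16\gamma^3/\eta)\big\rceil .$$

**Lemma B1.** *If $f=p$ or $|f|\le2|q|$, then for every $u$ and $t$,*
$$\|fu\|_t\le\|f\|\,\|u\|_{t+c}+8\gamma2^{-c}\|u\| .$$

*Proof.* The part of $u$ at heights at most $t+c$ contributes at most the first term. If $H(x)>t+c$ and $H(y)\le t$, then $1\le2^{-c}\rho(y)/\rho(x)$. For such $x$, (B4) gives
$$\sum_{H(y)\le t}|f(x+y)|\le2^{-c}\,\frac{(|f|\rho)(x)}{\rho(x)}\le8\gamma2^{-c}.$$
Multiply by $|u(x)|$ and sum over these $x$. ∎

The next lemma shows that the squaring in (B3) works below a given height, even if the total uncovered mass is large.

**Lemma B2.** $D(2L+1,t)\le D(L,t+2c)^2+\eta$.

*Proof.* Write $v=v_L=v'+v''$, where $v'$ is the part at heights at most $t+2c$. Then $v^2=v'^2+(v+v')v''$ and $|v+v'|\le2|q|$. Applying Lemma B1 to the second term gives
$$\|v^2\|_{t+c}\le D(L,t+2c)^2+8\gamma^22^{-c}.$$
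A second application gives $\|pv^2\|_t\le\|v^2\|_{t+c}+8\gamma^32^{-c}$. Now use (B3) and $16\gamma^32^{-c}\le\eta$. ∎

The last lemma controls the mass in a band of heights.

**Lemma B3.** *For an integer $a\ge0$ and $b=a+3c$,*
$$D(L,t)\le\gamma\big[D(L,t-a)+D(L)-D(L+b)+3\eta\big].$$

*Proof.* Write $v=v_L$. Since $v=q(pv)$, Lemma B1 gives
$$D(L,t)\le\gamma\|pv\|_{t+c}+\eta.\tag{B5}$$
Let
$$U=\{y:\ H(y)\le t+c,\ \beta^{L+1}(y)>\eta\rho(y)\}.$$
By (B2), the points outside $U$ contribute at most $\eta$ to $\|pv\|_{t+c}$. The points in $U$ contribute at most
$$\sum_x|v(x)|\sum_{y\in U}p(x+y).$$
We divide the points $x$ into three classes.

- Those with $H(x)\le t-a$ contribute at most $D(L,t-a)$.
- Those with $|q(x)|\le\beta^{L+b}(x)$ have $v_{L+b}(x)=0$. They contribute at most $D(L)-D(L+b)$.
- The remaining points satisfy $\beta^{L+b}(x)<|q(x)|\le8\gamma\rho(x)<8\gamma2^{a-t}$.

For $y\in U$ we have $\beta^{L+1}(y)>\eta2^{-t-c}$. Also, (B1) gives $p\beta^{L+1}\le2^{2-b}\beta^{L+b}$. So for $x$ in the third class,
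$$\sum_{y\in U}p(x+y)\le\frac{2^{t+c}}{\eta}(p\beta^{L+1})(x)\le\frac{32\gamma}{\eta}\,2^{a+c-b}=\frac{32\gamma}{\eta}\,2^{-2c}\le\frac\eta\gamma .$$
This class therefore contributes at most $\eta$. Substituting into (B5) proves the lemma. ∎

### 2. Removing the uncovered mass

Let $j\ge1$ be the least integer with $(3/4)^{2^j}\le\eta$, so that $2^j=O(\log4\gamma)$. Set $a=1+2cj$ and $b=a+3c$.

We claim that if $D(L)>1/2$, then there is $L'$ with
$$D(L')\le D(L)-\tfrac14,\qquad L'+1\le2^j(L+1)+b\lceil\gamma/\eta\rceil.\tag{B6}$$

Let $t$ be the least height with $D(L,t)>1/2$. Then $D(L,t-1)\le1/2$. Define $z_0=1/2$ and $z_{i+1}=z_i^2+\eta$. By Lemma B2 and induction,
$$D\big(2^i(L+1)-1,\ t-1-2ci\big)\le z_i .$$
We have $z^2+\eta\le\max\{\frac32z^2,3\eta\}$ for all $z$, and $z^2+\eta\le3\eta$ for $0\le z\le3\eta$. It follows that $z_i\le\max\{\frac23(\frac34)^{2^i},3\eta\}$, and in particular $z_j\le3\eta$.

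Put $L_1=2^j(L+1)-1$. Since $D$ is nonincreasing and lies in $[0,\gamma]$, some $L'=L_1+ib$ with $0\le i<\lceil\gamma/\eta\rceil$ has $D(L')-D(L'+b)\le\eta$. Moreover $D(L',t-a)\le3\eta$. Lemma B3 now gives
$$D(L',t)\le7\gamma\eta=\tfrac14 .$$
The uncovered mass at heights at most $t$ has thus fallen by more than $1/4$, and it has not increased anywhere else. This proves (B6).

Start from $D(0)\le\gamma$. After at most $4\gamma$ applications of (B6), we reach $L_*$ with $D(L_*)\le1/2$ and
$$L_*+1\le(2^j)^{4\gamma}\big(1+b\lceil\gamma/\eta\rceil\big)=(\log_24\gamma)^{O(\gamma)}.$$
This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 5

### 1. A power series with a distant inverse

The *charge* of a monomial $z_1^iz_2^j$ is $j-i$, and its degree is $i+j$. The *weight* of a set of monomials in a power series is the sum of the absolute values of their coefficients. The total weight is denoted by $\|\cdot\|$.

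**Lemma C1.** *For every sufficiently large integer $N$ there is a real power series $f(z_1,z_2)$ with $\|f\|=\|1/f\|=F=O(\log N)$ and the following properties, where $J\ge\sqrt N$ is any integer.*

*(i) All monomials of $f$ have charge at least $-1$. Those of charge $-1$ have weight at most $1$.*

*(ii) In both $f$ and $1/f$, the monomials of degree above $12N^2J$ have weight at most $4^{-J}$.*

*(iii) In $1/f$, the monomials of charge at most $-J$ have weight $W\ge\max\{4^{-J/N},\frac14\ln(N/J)\}$.*

*Proof.* Let $\varphi(y)=1-\sqrt{1-y}$. For $m\geq1$, the coefficients $\varphi_m(k)$ of $\varphi^m$ form a probability distribution on $k\ge m$. Lagrange inversion of $\varphi=y/(2-\varphi)$ gives
$$\varphi_m(k)=\frac mk\,2^{m-2k}\binom{2k-m-1}{k-1}.$$
For $k\ge m\ge2$ it follows that
$$\varphi_m(k)-\varphi_{m+1}(k)=\varphi_m(k)\,\frac{m^2+m-2k}{m(2k-m-1)}\le\varphi_m(k)\,\frac{2(m+1)}k .$$
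The substitution $y=1-s^2$ gives
$$\sum_k\frac{\varphi_m(k)}k=\int_0^1\frac{\varphi(y)^m}{y}\,dy\le\int_0^12s(1-s)^{m-1}ds=\frac2{m(m+1)} .$$
So the positive part of $\varphi^m-\varphi^{m+1}$ has weight at most $4/m$, and $\|\varphi^m-\varphi^{m+1}\|\le8/m$.

Put $\theta=1-N^{-2}$ and $r(y)=\varphi(\theta y)$. Then $\|r\|=r(1)=1-1/N$, and for $m\ge2$,
$$\|r^m-r^{m+1}\|\le\min\{8/m,\ 2(1-1/N)^m\}.\tag{C1}$$
With $y=z_1z_2$, define $f=(1-r/z_2)/(1-rz_2)$. Expanding gives
$$f=-\frac r{z_2}+\sum_{m\ge0}(r^m-r^{m+2})z_2^m,\qquad\frac1f=-rz_2+\sum_{m\ge0}(r^m-r^{m+2})z_2^{-m}.\tag{C2}$$
Both are power series in $z_1,z_2$, because $y^m$ divides $r^m$. Since $y$ has charge zero, the charge of each term in (C2) is the displayed exponent of $z_2$. This proves (i) and the equality of the two norms. Summing (C1), split at $m=N\ln N$, gives $F=O(\log N)$.

For (ii), the sum $\sum_{m\ge0}\varphi_m(k)$ is the coefficient of $y^k$ in $(1-y)^{-1/2}$, which is at most $1$. Hence the terms of either series in (C2) containing exactly $y^k$ have weight at most $3\theta^k$. Their degree is at most $3k$. The weight above degree $12N^2J$ is therefore at most $3N^2e^{-4J}\le4^{-J}$.

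For (iii), we have $W=\sum_{m\ge J}\|r^m-r^{m+2}\|$. Evaluating at $y=1$ and telescoping gives $W\ge(1-1/N)^J\ge4^{-J/N}$. For $2\le m\le N$, evaluating at the point $y\in[0,1]$ with $r(y)=1-1/m$ gives $\|r^m-r^{m+2}\|\ge1/(4m)$. Summing over $J\le m\le N$ gives the other bound. ∎

### 2. The hard instances

Fix a large $N$, and set
$$J=\lceil\sqrt N\log_2(1/\epsilon)\rceil,\qquad B=12N^2J,\qquad M=16^JB^2,\qquad T=\lfloor2^J/10\rfloor .$$
Let $d$ be the least odd integer with $2^d\ge4^J(2M+1)^{2B}$. Take $G=\mathbb F_2^d\times\mathbb F_2$, so that $n=(d+1)/2=O(N^2J^2)$. Terms written $o(1)$ vanish as $N\to\infty$, uniformly in $\epsilon\le1/2$.

Choose two lists of $M$ independent uniform vectors in $\mathbb F_2^d$, called *generators*. Substitute for $z_1$ and $z_2$ the distributions of a random entry of the first and second list. This turns power series into functions on $G$, preserves products and does not increase norms.

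Let $\iota$ be the point mass at $(0,1)$. Write $f=f_+-f_-$ by separating the positive and negative coefficients. Define the probability distribution
$$p=\frac{(\delta+\iota)(F+4+2z_2)+f_++\iota f_-}{Z},\qquad Z=3F+12.\tag{C3}$$

The complementary idempotents $(\delta\pm\iota)/2$ split $p$ into two components. The component at $\iota=-1$ is $f/Z$. The component at $\iota=+1$ is $(2F+8+4z_2+f_++f_-)/Z$, which has an inverse $q_+$ of norm at most $3$ by a Neumann series. Therefore
$$q=\frac{\delta+\iota}2\,q_++\frac{\delta-\iota}2\,\frac Zf,\qquad\|q\|\le\gamma_0:=3+ZF=O(\log^2N).$$

Let $R\subset\mathbb F_2^d$ consist of the sums of $i$ distinct entries of the first list and $j$ distinct entries of the second, where $i+j\le B$ and $j-i\le-J$. Except with probability $4^{-J}$, no nonempty set of at most $2B$ generators sums to zero. Call such lists *good*. For good lists, a sum of at most $B$ distinct generators determines its summands.

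For $x'\in R$, let $g_0(x')$ be the sign of the coefficient of the corresponding monomial $z_1^iz_2^j$ in $1/f$. Put $g_0=0$ outside $R$. Define
$$g(x',b)=(-1)^bg_0(x')/\gamma_0,\qquad h=qg .$$
Then $|h|\le1$ and $ph=g$. We consider the two instances $\pm h$, realised by Eq. (2).

Only the component $\iota=-1$ contributes to $h(0)=\sum_xq(x)g(x)$. A monomial of degree at most $B$ produces distinct generators except with probability $B^2/M=16^{-J}$. By Lemma C1, for large $N$,
$$h(0)\ge\frac Z{\gamma_0}\big(W-2\cdot4^{-J}-2F\,16^{-J}\big)\ge\frac W{2(F+1)} .$$

This is at least $2\epsilon$ whenever $\epsilon$ is below an absolute constant $\epsilon_0$, as two cases show.

- If $\log_2(1/\epsilon)\le N^{1/4}$, then $W\ge\frac1{20}\ln N$. The ratio is then bounded below by a positive constant.
- Otherwise $W\ge4^{-J/N}\ge\sqrt\epsilon/2$, and $\epsilon^{-1/2}\ge2^{N^{1/4}/2}\ge8(F+1)$.

A successful algorithm thus distinguishes $h$ from $-h$.

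### 3. The region $R$ is hard to find

Consider an algorithm making at most $T$ calls, and give it $T$ samples in advance. Runs whose first coordinate is outside $R$ return fair coins. We therefore study the *null experiment*, in which every run returns a fair coin, and bound the probability of a query in $R$.

A sample from (C3) is produced by choosing a monomial $z_1^iz_2^j\iota^b$ with probability equal to its coefficient. One then adds $i$ and $j$ random entries of the two lists. Modify this process by conditioning each monomial to have degree at most $B$, and by drawing all list positions, across all samples, without replacement. This changes the joint distribution by at most
$$T4^{-J}+(TB)^2/M=o(1)$$
in total variation.

Call a sample *nontrivial* if $i+j>0$. Given the monomials and positions, the first coordinates of the nontrivial samples are independent and uniform, because they are sums over disjoint nonempty sets of generators.

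Let $V$ consist of the samples, their nontriviality flags, and all coins used by the algorithm and the runs. Every query is a function of $V$. Given $V$, the monomials are independent, and each is conditioned only on its degree bound, flag and bit $b$.

The charge $\Delta$ of each nontrivial sample satisfies
$$\mathbb E[2^{-\Delta}\mid V]\le1.\tag{C4}$$
Indeed, for either value of $b$, the numerator of (C3) has weight at most $1$ at charge $-1$ and none below. The term $2z_2$ supplies weight $2$ at charge $+1$. The unnormalised mean of $2^{-\Delta}-1$ is thus at most $1-2\cdot\frac12=0$.

A query in $R$ equals the sum of a set $I$ of at most $B$ generators with total charge at most $-J$. There are two possibilities.

*The set $I$ is not a union of the position sets of samples.* Its indicator then lies outside their linear span. Given the positions, its sum is uniform and independent of $V$. A union bound over sets and queries gives probability at most $T(2M+1)^B2^{-d}=o(1)$.

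*The set $I$ is such a union.* The query is then the sum of at most $B$ nontrivial samples whose charges add to at most $-J$. Except with probability $(T+1)^{2B}2^{-d}=o(1)$, distinct sets of at most $B$ nontrivial samples have distinct first-coordinate sums. Outside this exceptional event, which depends only on $V$, the set of samples matching a query is determined by $V$. By (C4) and Markov's inequality, its total charge is at most $-J$ with conditional probability at most $2^{-J}$.

The null experiment therefore queries $R$ with probability at most $T2^{-J}+o(1)\le1/10+o(1)$.

For good lists, the experiments for $h$ and $-h$ can both be coupled to the null experiment until such a query occurs. A uniformly random sign is thus identified with probability at most $1/2+1/10+o(1)<2/3$. So more than $T$ calls are necessary.

Finally, choose $N=\lfloor2^{c'\sqrt\gamma}\rfloor$ with $c'$ small enough that $\gamma_0\le\gamma$. Then $T+1\ge(1/\epsilon)^{\sqrt N}/10$ and $n=O(N^3\log^2(1/\epsilon))$. Since $J\ge\sqrt N$, we also have $n=O(J^6)$, and hence $T=2^{\Omega(n^{1/6})}$. This proves Theorem 5. ∎

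## Appendix D: Proof of Theorem 7

*Upper bound.* Let $\hat p$ be the empirical distribution of $S$ sampled errors. The matrices $P_eOP_e-\mathcal P(O)$ are independent, Hermitian, centred and of norm at most $2$. For such matrices, the matrix Hoeffding inequality [21, Theorem 1.3] gives
$$\Pr\big(\|(\hat p-p)[O]\|_\infty\ge\eta\big)\le2^{n+1}e^{-S\eta^2/32}.$$
With $\eta=\epsilon/(2\gamma)$, this probability is below $1/3$ for some $S=O(\gamma^2n/\epsilon^2)$.

Outside this event, every $w$ with $\|w\|\le\gamma$ satisfies
$$\|(w\hat p)[O]-(wp)[O]\|_\infty\le\gamma\eta .$$
Choose $w$ in this ball to minimise $\|(w\hat p)[O]-O\|_\infty$. The feasible point $q$ has value at most $\gamma\eta$, so the minimiser has $\|(wp)[O]-O\|_\infty\le2\gamma\eta=\epsilon$. By commutativity, $(wp)[O]=\mathcal P(w[O])$, which proves (4).

*Lower bound.* Let $k=\lfloor n/2\rfloor$ and use two $k$-qubit registers, leaving one qubit idle if $n$ is odd. Take
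$$O=\sum_{x\in\mathbb F_2^k}Q_x,\qquad Q_x=|x\rangle\langle x|\otimes Z^x .$$
Put $\lambda=3/\gamma$ and $\alpha=4\epsilon\lambda$. For each $y\ne0$, let the noise apply $X^e$ to the second register with probability
$$p_y(e)=\lambda\,\delta(e)+2^{-k}\big(1-\lambda+\alpha(-1)^{y\cdot e}\big).$$
The eigenvalue $\lambda_x$ of $Q_x$ is $1$ for $x=0$, is $\lambda+\alpha$ for $x=y$, and is $\lambda$ otherwise. The inverse is $\lambda^{-1}\delta$ plus multiples of two normalised characters, each with coefficient at most $\lambda^{-1}$ in absolute value. Its norm is therefore at most $\gamma$.

Let $a_x=\operatorname{tr}(\overleftarrow OQ_x)/\operatorname{tr}(Q_x^2)$. Equation (4) implies $|\lambda_xa_x-1|\le\epsilon$. Thus, for $x\notin\{0,y\}$,
$$a_y\le\frac{1+\epsilon}{\lambda(1+4\epsilon)}<\frac{1-\epsilon}\lambda\le a_x ,$$
and the output identifies $y$.

Any protocol using the channel $S$ times can be simulated from $S$ independent samples of $p_y$, by applying the sampled errors. Let $p_*$ be the distribution obtained by setting $\alpha=0$. Then
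$$D_{\mathrm{KL}}(p_y\|p_*)\le\chi^2(p_y\|p_*)\le\frac{\alpha^2}{1-\lambda}\le2\alpha^2 .$$
For uniformly random $y$, the samples therefore carry at most $2S\alpha^2$ nats of information about $y$. Fano's inequality requires $\Omega(k)$ nats. Hence $S=\Omega(k/\alpha^2)=\Omega(\gamma^2n/\epsilon^2)$. ∎
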